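# The Memory Cost of Non-Semantic Filters: A Sharp Limit on Query Rewriting for Random Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Can rewriting the query enforce a filter that the embeddings know nothing about? Adding a learned direction to the query works for brands and colors, but is reported to fail for labels such as prices. We determine how far any rewriting rule can go, in a model where documents and queries are independent uniform unit vectors in dimension $d\to\infty$, labels are independent of the vectors, and one query is sent to an unmodified exact $k$-NN index. Let $N=d^{a+o(1)}$ of the $n$ documents pass the filter, with $kN/n\to0$ and $\ln n=d^{o(1)}$. For $0<a<1$, adding one fixed vector retrieves the best matching document with probability tending to one. For $a>1$, the optimal recall of a rule that stores $b$ bits per coordinate of the matching documents tends to exactly $\min\{1,\,2b/\log_2a\}$. The limit holds for every architecture and training procedure, even with access to the whole corpus. Thus, once a filter is polynomially too large for vector arithmetic, every replacement has vanishing recall unless its size is proportional to that of the matching vectors themselves.

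## 1 Introduction

*Filtered Semantic Search via Vector Arithmetic*, hereafter FSSVA, filters a search without touching the index. It learns a direction $\nu_f$ for each filter $f$ and submits $q+\lambda\nu_f$ in place of the query vector $q$. The method stores only $d$ numbers per filter. Its stated limitation is that filters must be semantically meaningful: in its Appendix D.3, a probe for synthetic prices does no better than chance.

One might blame the simplicity of the rule. A shop knows which of its products cost \$37. It could train a matrix or a deep network on those very products to steer each query toward the best of them. The network would not even need to identify that product, because the index holds the exact vectors and finishes the search.

We study how large such a rewriter must be. We use the isotropic model that FSSVA proposes for unrelated documents, in its unit-norm form, with an independent uniform query and one call to an exact index. The filter has $N=d^{a+o(1)}$ documents, it is too selective for post-filtering, and $\ln n=d^{o(1)}$. In this setting our contributions are the following.

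1. **An exact tradeoff.** For $a>1$, recall $r$ costs asymptotically $\frac r2\log_2a$ bits per coordinate of the matching documents. For example, a filter with $d^2$ documents needs half a bit per coordinate for full recall.
2. **A jump at $N\approx d$.** With $d^{1-\epsilon}$ documents, vector arithmetic succeeds using $O(d\log d)$ bits, if fitted to the indexed documents. With $d^{1+\epsilon}$ documents, constant recall requires $\Omega(d^{2+\epsilon})$ bits. Even a full $d\times d$ matrix with $d^{o(1)}$-bit entries then fails.
3. **A bound for shared models.** For $a>1$, one model serving every value of a balanced filter set has vanishing average recall if it stores $o(nd)$ bits.

## 2 Background and Related Work

Filter-aware methods change the index (Gollapudi et al., 2023; Engels et al., 2024) or the indexed vectors (Heidari et al., 2025). Post-filtering changes neither, but fails abruptly when an uncorrelated filter becomes selective (Mandarapu & Kunkunuru, 2026). We ask how much query-side memory is needed beyond that point.

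The closest limitation we know for a frozen index is due to Wikum et al. (2026). They construct a task for which a small, perfect query encoder exists but is hard to learn with statistical queries. In our setting no small encoder exists, and we find the exact size required. Bangachev et al. (2026) study the dimension needed when document embeddings can also be chosen.

A separate literature bounds the bits needed to answer similarity queries from compressed data alone (Ingber et al., 2015; Alon & Klartag, 2017; Indyk & Wagner, 2018). These bounds do not apply to a rewriter, which is assisted by the uncompressed data. Indeed, without a filter, the rule $q\mapsto q$ has perfect recall and stores nothing.

Our construction combines two known ideas: Shannon's random quantizer, and the observation of Iscen et al. (2018) that a sum of random vectors represents a group whose size is linear in $d$. The main contribution is the matching impossibility result. Its decomposition into concentrated measures is in the spirit of Eldan (2018) and Austin (2019), and its trace estimate adapts an argument of Pisier (2000).

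## 3 Method

**Problem** Let $\sigma$ be the uniform measure on the unit sphere of $\mathbb R^d$. The documents $z_1,\dots,z_n$ and the query $q$ are independent samples from $\sigma$. The filter is independent of the vectors, so we may assume that $z_1,\dots,z_N$ are the matching documents. The target $z^*$ is the matching document with the largest inner product with $q$.

A *$B$-bit rewriter* is a family of measurable maps $U_s$ from the sphere to itself, indexed by $s\in\{0,1\}^B$, together with a training rule that chooses $s$ from the entire labeled corpus. Computation is unlimited and shared randomness is free. Its *Recall@$k$* is the probability that $z^*$ is among the $k$ nearest neighbors of $U_s(q)$ in the full corpus.

**Intuition** A sum of far fewer than $d$ random documents gives each of them almost the same bonus, while barely disturbing other scores. For a larger filter, we pool only the documents that look promising for the current query. Quantized copies with correlation $\rho$ leave about $N^{1-\rho^2}$ candidates. This falls below $d$ when $1-\rho^2<1/a$, and such copies cost $\frac12\log_2a$ bits per coordinate.

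**Algorithm** For $a>1$, fix $0<\rho_0<\rho<1$ and $\eta>0$ with $a(1-\rho_0^2)<1-5\eta$. Put $\lambda=d^{\eta-1/2}$.

---
**Algorithm 1** Query-dependent filter direction

1. **Training.** For each $i\le N$, scan a separate shared sequence of uniform unit vectors. Store the position of the first vector $c_i$ with $\langle c_i,z_i\rangle\in[\rho,\rho+1/d]$.
2. **Query time.** Let $\mathcal S=\{i:\langle c_i,q\rangle\ge\rho_0\sqrt{2\ln N/d}\}$ and $\nu=\sum_{i\in\mathcal S}c_i$.
3. **Output** $q+\lambda\nu$, normalized.
---

For $a<1$, choose $\eta>0$ with $a<1-5\eta$ and use the fixed direction $\nu=\sum_{i\le N}z_i$. This is the mean pooling mentioned in FSSVA, applied to the indexed documents. Its success does not contradict the price experiment there, which trains and tests on separate splits.

## 4 Theory

If $kN/n$ is bounded away from zero, post-filtering already has recall bounded away from zero. We consider the remaining regime.

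**Theorem 1.** *In the model of Section 3, let $d\to\infty$ with $N=d^{a+o(1)}$, $kN/n\to0$ and $\ln n=d^{o(1)}$.*

*(i) If $0<a<1$, a rule $q\mapsto q+\lambda\nu$ with a fixed $\nu$ stored in $O(d\log d)$ bits has Recall@1 tending to $1$.*

*(ii) If $a>1$ and $b>0$ is fixed, the supremum of Recall@$k$ over rewriters with at most $bNd$ bits tends to*
$$\min\Big\{1,\ \frac{2b}{\log_2a}\Big\}.$$

**Corollary 2.** *Under the same assumptions with $a>1$, partition the corpus into $n/N$ filters of size $N$, independently of the vectors. Any rewriter $U_s(q,f)$ with one shared string $s$ of $o(nd)$ bits has Recall@$k$ tending to $0$, averaged over the filters $f$.*

Write $q=g/|g|$ with $g\sim\mathcal N(0,I_d)$, and let $\bar\Phi$ be the Gaussian upper tail. Every rewritten query has the form
$$U_s(q)=u_1q+u_2\,w_s(g),\qquad u_2\ge0,\quad u_1^2+u_2^2=1,$$
where $w_s(g)$ is a unit vector orthogonal to $g$. The analysis shows that this added direction can rarely lift the target, and that it cannot suppress the target's rivals. Both lemmas assume $N=d^{a+o(1)}$ with $a>1$, a fixed $t\ge1$, and a string $s$ that is a function of the corpus.

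**Lemma 3.** *If the mutual informations satisfy $\sum_{i\le N}I(z_i;s)\le bNd$ bits, then*
$$\Pr\big[\sqrt d\,|\langle w_s(g),z^*\rangle|>t\big]\le\frac{2b}{\log_2a}+\frac2t+o(1).$$

**Lemma 4.** *Define $\beta_+$ by $\bar\Phi(\beta_+)=1/(tN)$. If $s$ has $o(nd)$ bits and $kN/n\to0$, then with probability $1-o(1)$ at least $k$ non-matching documents lie in*
$$Q_s(g)=\{z:\langle g,z\rangle>\beta_+,\ \sqrt d\,\langle w_s(g),z\rangle>t\}.$$

We prove the lemmas in Appendices A–D and derive the theorem here.

*Proof of Theorem 1.* **Impossibility.** By averaging, fix all randomness of the rewriter. Independence of the documents gives $\sum_iI(z_i;s)\le H(s)\le bNd=o(nd)$, so both lemmas apply. Also, $0<\langle g,z^*\rangle\le\beta_+$ except with probability $1/t+o(1)$. Suppose that this holds, that $\sqrt d|\langle w_s(g),z^*\rangle|\le t$, and that $Q_s(g)$ contains at least $k$ documents.

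If $u_1\ge0$, every document in $Q_s(g)$ strictly outranks $z^*$. If $u_1<0$, then $\langle U_s(q),z^*\rangle\le t/\sqrt d$. Halfspaces have VC dimension $d+1=o(n)$. Hence, with probability $1-o(1)$, every cap $\{z:\langle u,z\rangle>t/\sqrt d\}$ with $|u|=1$ contains at least $n\bar\Phi(t)/2>k$ documents.

The search fails in both cases. Recall is therefore at most $2b/\log_2a+3/t+o(1)$, and $t$ is arbitrary.

**Construction.** In Algorithm 1, each trial succeeds with probability at least $(1-\rho^2)^{d/2}d^{-O(1)}$. With probability $1-o(1)$, every position therefore fits in $\frac d2\log_2\frac1{1-\rho^2}+O(\log d)$ bits. We count overflow as failure. The pairs $(z_i,c_i)$ are independent and rotation invariant.

By Gaussian extreme value estimates (see (F6) in Appendix A), with probability $1-o(1)$ the largest value of $\sqrt d\langle q,z_i\rangle$ over $i\le N$ is $(1+o(1))\sqrt{2\ln N}$, and it exceeds the next by at least $1/\ln d$. Given the documents and $q$, the part of $c_i$ orthogonal to $z_i$ has uniform direction. Since $\rho>\rho_0$, the target lies in $\mathcal S$ with probability $1-o(1)$.

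Given $q$, the summands defining $\nu$ are independent and $\mathbb E|\mathcal S|\le N^{1-\rho_0^2}\le d^{1-5\eta}$. The mean of $\nu$ is parallel to $q$ and has length at most $d^{1/2-5\eta+o(1)}$. Hence $\mathbb E|\nu|^2\le2d^{1-5\eta}$, and $|\nu|\le d^{1/2-2\eta}$ with probability $1-o(1)$.

After removing its $j$-th summand, if there is one, $\nu$ is independent of $z_j$. Since $\ln n=d^{o(1)}$, a union bound gives, for all $j\le n$ simultaneously,
$$\sqrt d\,\langle q+\lambda\nu,z_j\rangle=\sqrt d\,\langle q,z_j\rangle+\rho d^{\eta}\,\mathbf 1\{j\in\mathcal S\}\pm d^{-\eta+o(1)},\qquad \sqrt d\,|\langle q,z_j\rangle|\le d^{o(1)}.$$
The bonus puts $\mathcal S$ ahead of all other documents, and the error is smaller than the target's lead. So the target ranks first.

For $r<\min\{1,2b/\log_2a\}$, apply this construction to the first $\lceil rN\rceil$ documents, with $\rho^2$ close enough to $1-1/a$. It uses at most $bNd$ bits and has recall at least $r-o(1)$. This proves (ii).

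For (i), the same score calculation applies with $c_i=z_i$, $\rho=1$, $\mathcal S=\{1,\dots,N\}$ and $\mathbb E|\nu|^2=N$. Rounding the coordinates of $\nu$ to multiples of $d^{-2}$ is absorbed by the error term. ∎

*Proof of Corollary 2.* We have $\sum_{i\le n}I(z_i;s)=o(nd)$. For each fixed $b>0$, all but an $o(1)$ fraction of the filters therefore satisfy the hypothesis of Lemma 3. Every filter satisfies that of Lemma 4. Repeat the impossibility argument and let $b\to0$. ∎

## 5 Limitations

The results are asymptotic, and we report no experiments. They do not cover the boundary $a=1$, semantic filters, documents planted near the query as in Theorem 1 of FSSVA, or repeated adaptive calls to the index. Algorithm 1 establishes the optimal memory, but its random codebooks are not computationally efficient.

## References

- Alon, Klartag (2017). Optimal compression of approximate inner products and dimension reduction. arXiv:1610.00239.
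- Austin (2019). The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* 47.
- Bangachev, Bresler, Kogan, Polyanskiy (2026). Is dimensionality a barrier for retrieval models? arXiv:2605.23556.
- Buchholz (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319.
- Eldan (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. arXiv:1612.04346.
- Engels, Landrum, Yu, Dhulipala, Shun (2024). Approximate nearest neighbor search with window filters. *ICML*.
- FSSVA. *Filtered Semantic Search via Vector Arithmetic*. Manuscript.
- Gollapudi et al. (2023). Filtered-DiskANN. *WWW*.
- Heidari, Zhang, Xiong (2025). FusedANN. arXiv:2509.19767.
- Indyk, Wagner (2018). Approximate nearest neighbors in limited space. arXiv:1807.00112.
- Ingber, Courtade, Weissman (2015). Compression for quadratic similarity queries. arXiv:1307.6609.
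- Iscen, Furon, Gripon, Rabbat, Jégou (2018). Memory vectors for similarity search in high-dimensional spaces. arXiv:1412.3328.
- Janson (1997). *Gaussian Hilbert Spaces*.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces*.
- Mandarapu, Kunkunuru (2026). Filtered ANN as a phase transition. arXiv:2606.16341.
- Pisier (2000). An inequality for $p$-orthogonal sums in non-commutative $L_p$. *Illinois J. Math.* 44.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wikum, Mishra, Saberi, Wagner (2026). Learning query encoders can be hard even when vector retrieval is geometrically easy. arXiv:2610.02749.

## A Tools

For a function $F$ of $g$, let $\|F\|_r$ be its Gaussian $L^r$ norm. Let $F^{\le\ell}$ be its projection onto polynomials of degree at most $\ell$, and put $F^{>\ell}=F-F^{\le\ell}$. Unmarked matrix norms are operator norms, and the $\varepsilon_i$ are independent uniform signs. An event is *overwhelming* if it fails with probability $e^{-d^{\Omega(1)}}$. We use the following standard facts.

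**(F1) Hypercontractivity** (Janson, 1997). For $r\ge2$ and $0<\epsilon\le1$,
$$\|F^{\le\ell}\|_r\le((r-1)/\epsilon)^{\ell/2}\|F\|_{1+\epsilon}.$$
Hence, if $\|F\|_\infty\le d^{O(1)}$ and $\|F\|_1\le d^{-c}$ with $c\ge0$, then $\|F^{\le\ell}\|_r\le d^{-c+o(1)}$ for fixed $\ell$ and $r$.

**(F2)** If $F$ and $G$ depend only on the projections of $g$ onto subspaces $V$ and $W$ respectively, then $|\mathbb E F^{>\ell}G|\le\|P_VP_W\|^\ell\|F\|_2\|G\|_2$. Indeed, their degree-$j$ Hermite components correspond to tensors in $V^{\otimes j}$ and $W^{\otimes j}$.

**(F3) Matrix Khintchine** (Buchholz, 2001). For symmetric $A_j$ and even $p$,
$$\mathbb E\operatorname{tr}\Big(\sum\varepsilon_jA_j\Big)^p\le p^{p/2}\operatorname{tr}\Big(\sum A_j^2\Big)^{p/2}.$$

**(F4) Matrix Chernoff** (Tropp, 2012). Consider at least $d^{1+\Omega(1)}$ i.i.d. positive semidefinite $d\times d$ matrices, with norm at most $d$ and mean $\preceq cI$ for a fixed $c>0$. Their average is $\preceq2cI$ overwhelmingly.

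**(F5) Symmetrization and contraction** (Ledoux & Talagrand, 1991). For i.i.d. $z_i$,
$$\mathbb E\max_h\Big|\sum(h(z_i)-\mathbb Eh)\Big|\le2\,\mathbb E\max_h\Big|\sum\varepsilon_ih(z_i)\Big|.$$
Applying a 1-Lipschitz map that fixes $0$ to each $h(z_i)$ at most doubles the right side. The map may depend on $i$ and on the sample.

**(F6)** Suppose $x,x'\in\mathbb R^d$ have Gram matrix $d(I_2+O(d^{-1/3}))$, and $z\sim\sigma$. On $[-\ln d,\ln d]^2$, the density of $(\langle x,z\rangle,\langle x',z\rangle)$ is uniformly $1+o(1)$ times the standard Gaussian density. The mass outside is $d^{-\omega(1)}$. This follows because a planar projection of $\sigma$ has density proportional to $(1-|y|^2)^{(d-4)/2}$.

Put $v=\sqrt{\ln d}/d$. A *cone with center $m$* is a probability measure $\kappa$ on the sphere such that
$$\int e^{\langle x,z-m\rangle}d\kappa(z)\le e^{v|x|^2/2}\qquad\text{for all }x\in\mathbb R^d.$$
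In particular, $|\langle x,z-m\rangle|\le\frac12d^{-1/3}$ overwhelmingly for each fixed unit vector $x$.

**Lemma 5.** *Fix $0<\rho<1$. A measure $\mu\le(1-\rho^2)^{-d/2}\sigma$ of mass at most $1$ is a finite nonnegative combination of cones with $|m|\le\rho+o(1)$, plus a measure of mass at most $1/d$.*

*Proof.* While the mass exceeds $1/d$, choose $m$ maximizing $G(m)=\int e^{-|z-m|^2/(2v)}d\mu(z)$. Define $d\kappa=e^{-|z-m|^2/(2v)}d\mu/G(m)$. The inequality $G(m+vx)\le G(m)$ is exactly the cone condition. Subtract $G(m)\kappa\le\mu$ and repeat. The process ends because $G(m)\ge G(0)\ge e^{-1/(2v)}/d=e^{-o(d)}$.

Each cone satisfies $\kappa\le e^{o(d)}(1-\rho^2)^{-d/2}\sigma$. If $|m|>d^{-1/3}$, it gives mass at least $1/2$ to the cap $\{\langle z,m/|m|\rangle\ge\theta\}$, where $\theta=|m|-d^{-1/3}$. This cap has $\sigma$-measure at most $(1-\theta^2)^{(d-1)/2}$, so $|m|\le\rho+o(1)$. ∎

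## B Proof of Lemma 3

Fix $\rho>0$ with $\rho^2<1-1/a$. Define $\beta$ by $\bar\Phi(\beta)=t/N$, so that $e^{\beta^2/2}=N^{1+o(1)}$. In this appendix and the next, let
$$L_z(g)=\tfrac Nt\mathbf 1\{\langle g,z\rangle>\beta\},$$
which has mean $1$. For a map $w(g)$ with unit vector values, define
$$\psi_w(z)=\mathbb E_g\big[L_z\mathbf 1\{\sqrt d|\langle w,z\rangle|>t\}\big],\qquad h_w(z)=\mathbb E_g\big[d\langle w,z\rangle^2L_z^{\le\ell}\big].$$
The central estimate, proved in Appendix C, says that documents known only coarsely can be lifted only through low-degree effects.

**Lemma 6.** *Let $\ell$ be a sufficiently large constant. Let $\mu$ be a measure of mass at most $1$ such that*

1. *$\mu\le(1-\rho^2)^{-d/2}\sigma$;*
2. *$d\int zz^\top d\mu\preceq2I$;*
3. *$\mu\{|\langle e,z\rangle|\ge\theta\}\le2/(\theta^2N)$ for all unit $e$ and all $\theta\ge d^{-1/7}$.*

*Then $\int\psi_w\,d\mu\le t^{-2}\int|h_w|\,d\mu+o(1)$, uniformly in $\mu$ and $w$.*

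**Documents are targets about equally often.** Let $V_i=\Pr[z^*=z_i\mid\text{corpus}]$, so $\mathbb EV_i=1/N$. The quantity $\mathbb EV_i^2$ is the probability that document $i$ wins for two independent queries. These queries overwhelmingly have inner product at most $d^{-1/3}$ in absolute value. By (F6), in Gaussian quantile coordinates,
$$\mathbb EV_i^2\le(1+o(1))\int_0^1\!\!\int_0^1e^{-(1-o(1))N(1-xy)}dx\,dy+d^{-\omega(1)}=\frac{1+o(1)}{N^2}.$$
Therefore $\mathbb E\sum_{i\le N}|V_i-1/N|=o(1)$.

**Few documents are known well.** Let $i$ be uniform in $\{1,\dots,N\}$, and let $\mu_s$ be the conditional law of $z_i$ given $s$. Convexity gives $\mathbb E\,\mathrm{KL}(\mu_s\|\sigma)\le bd\ln2$. Put
$$M_s=\{z:d\mu_s/d\sigma>(1-\rho^2)^{-d/2}\}.$$
Since $x\ln x\ge-1$, we have $\mathrm{KL}(\mu_s\|\sigma)\ge\mu_s(M_s)\frac d2\ln\frac1{1-\rho^2}-1$. With the preceding step, this gives
$$\Pr[z^*\in M_s]\le\mathbb E\mu_s(M_s)+o(1)\le\frac{2b}{-\log_2(1-\rho^2)}+o(1).\tag{1}$$

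**The other documents.** Let $\hat\Sigma=\frac dN\sum_{i\le N}z_iz_i^\top$. Let $\mathcal G$ be the event that $\hat\Sigma\preceq2I$ and $|\langle z_i,z_j\rangle|\le d^{-1/3}$ for all $i<j\le N$. It is overwhelming, by (F4) and a union bound.

On $\mathcal G$, any set of at most $d^{1/3}$ matching documents has a Gram matrix of norm at most $2$. Hence, for unit $e$ and $\theta\ge d^{-1/7}$, at most $2/\theta^2$ matching documents satisfy $|\langle e,z\rangle|\ge\theta$. With $i$ uniform as above, the measure
$$\mu'_s(A)=\Pr[z_i\in A\setminus M_s,\ \mathcal G\mid s]$$
therefore meets all three conditions of Lemma 6.

By (F6), $\Pr[\langle g,z^*\rangle\le\beta]=e^{-t}+o(1)$. A union bound over the matching documents, followed by Lemma 6, gives
$$\begin{aligned}\Pr\big[z^*\notin M_s,\ \sqrt d|\langle w_s,z^*\rangle|>t\big]&\le e^{-t}+t\,\mathbb E\int\psi_{w_s}d\mu'_s+o(1)\\&\le e^{-t}+\frac1t\,\mathbb E\max_w\frac1N\sum_{i\le N}|h_w(z_i)|+o(1).\end{aligned}\tag{2}$$
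Here $w$ ranges over the fixed finite family of maps indexed by all possible strings.

**The expected maximum is at most $1+o(1)$.** First consider its population version. With $L_z$ in place of $L_z^{\le\ell}$, the function $h_w$ would be nonnegative with $\sigma$-integral at most $d/(d-1)$. This uses $w\perp g$ and rotational symmetry about $g$.

Let $\Delta(z)=\mathbb E_g[d\langle w,z\rangle^2L_z^{>\ell}]$ and $A(g)=\int\operatorname{sgn}(\Delta(z))\,zz^\top L_z^{>\ell}d\sigma$. By (F2), for $\ell>2a+4$,
$$\int|\Delta|\,d\sigma\le d\,(\mathbb E\|A\|_F^2)^{1/2}\le d\Big(N\iint|\langle z,z'\rangle|^\ell\,d\sigma\,d\sigma\Big)^{1/2}=o(1).$$
Thus $\int|h_w|d\sigma\le1+o(1)$ uniformly in $w$.

By (F5), the expected maximal deviation of the empirical mean of $|h_w|$ is at most
$$4\,\mathbb E\Big\|\frac dN\sum_i\varepsilon_iL_{z_i}^{\le\ell}(g)z_iz_i^\top\Big\|\le d^{o(1)}\sqrt{\frac dN}\;\mathbb E\Big[\max_i|L_{z_i}^{\le\ell}(g)|\,\|\hat\Sigma\|^{1/2}\Big]=o(1).$$
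The inequality is (F3) with $p$ of order $\ln d$. The last step uses (F1) with arbitrarily large fixed $r$, then (F4) and $a>1$.

Add (1) and (2), use $e^{-t}\le1/t$, and let $\rho^2\uparrow1-1/a$. ∎

## C Proof of Lemma 6

For a random symmetric matrix and even $p$, write $\|X\|_{(p)}=(\mathbb E\operatorname{tr}X^p)^{1/p}$. The next lemma is Pisier's (2000) argument with an error term retained.

**Lemma 7.** *For random symmetric matrices $X_j$ with finite $p$-th moments, let*
$$\xi=\Big\|\sum X_j\Big\|_{(p)},\qquad R=\Big\|\sum\varepsilon_jX_j\Big\|_{(p)},\qquad D=\sum_{j_1,\dots,j_p\text{ distinct}}\mathbb E\operatorname{tr}X_{j_1}\cdots X_{j_p}.$$
*Then $\xi\le C_p(R+|D|^{1/p})$.*

*Proof.* For a partition $P$ of the $p$ positions, let $\Gamma_P$ be the same sum as $D$, taken over all tuples constant on each block of $P$. By Möbius inversion, $D-\xi^p$ is a linear combination of the $\Gamma_P$ for which some block is not a singleton. The coefficients depend only on $p$.

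In each non-singleton block, assign fresh independent sign vectors to all positions but one, and assign their coordinatewise product to the last. Averaging over the signs forces the indices in that block to agree. Hölder's inequality for traces then gives $|\Gamma_P|\le\xi^iR^{p-i}$, where $i\le p-2$ counts the singletons. So $\xi^p\le|D|+C_p\max_{i\le p-2}\xi^iR^{p-i}$, which implies the claim. ∎

To prove Lemma 6, choose $\tau>\rho$ and $0<\eta<1/20$ with $a(1-\tau^2)>1+6\eta$. Then choose an even $p>2/\eta$ and take $\ell>p(a+2)/\eta$. Put $J=\lceil Nd^{-5\eta}\rceil$.

**Step 1: nearly orthogonal cones.** Decompose $\mu$ by Lemma 5. Give each cone the axis $e=m/|m|$ if $|m|\ge d^{-\eta}$, and $e=0$ otherwise. Write a sample from the cone as $z=\alpha e+y$, where $\alpha=\langle z,e\rangle$. For every fixed unit $x$, overwhelmingly
$$|\alpha|\le\rho+o(1),\qquad|\langle y,x\rangle|\le2d^{-\eta}.\tag{3}$$

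Say that two cones *conflict* if $|\langle e,e'\rangle|>d^{-\eta}$. The second cone then gives at least half its mass to $\{|\langle e,z\rangle|\ge d^{-2\eta}/2\}$. By condition 3, the cones conflicting with a given one have total weight at most $16d^{4\eta}/N$.

Make $J$ independent draws. Each selects a cone with probability equal to its weight, and selects nothing with the remaining probability. If the drawn cones violate $\frac dJ\sum_j\int zz^\top d\kappa_j\preceq4I$, discard all of them. Otherwise discard those that conflict with another draw. By (F4) and the weight bound, each draw is discarded with probability $o(1)$.

Let $\hat\mu=\frac1J\sum_j\kappa_j$, summed over the retained draws. Then $\mathbb E\hat\mu\le\mu$, and the difference has mass $o(1)$. Since $0\le\psi_w\le1$, it suffices to prove the inequality of Lemma 6 uniformly for each realization of $\hat\mu$.

**Step 2: truncation.** For $z$ drawn from $\kappa_j$, define
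$$T_z=L_z\mathbf 1\{|\langle g,e_j\rangle|\le\tau\beta\},$$
suppressing the dependence on $j$. Conditioned on $\langle g,z\rangle>\beta$, we have $\langle g,z\rangle\le(1+\delta)\beta$ except with probability $e^{-\delta\beta^2}$. Moreover, $\langle g,e_j\rangle-\alpha\langle g,z\rangle$ is an independent centered Gaussian of variance at most $1$. Take $\delta>0$ with $(1+\delta)\rho<\tau$. Then (3) gives $\|L_z-T_z\|_1\le d^{-c}$ overwhelmingly over $z$, for a constant $c>0$.

For a family $F=(F_z)$ of functions of $g$, put
$$Y_j[F]=\frac dJ\int F_z(g)\,zz^\top d\kappa_j(z),\qquad Y[F]=\sum_jY_j[F].$$
By (F1), for every fixed $r$,
$$\big\|\,\|Y[(L-T)^{\le\ell}]\|\,\big\|_r\le d^{-c+o(1)},\qquad\big\|\,\|Y[\,|T^{\le\ell}|\,]\|\,\big\|_r\le d^{o(1)}.\tag{4}$$
To see the first bound, split $|F_z|$ at the level $d^{\epsilon-c}$. The part below that level contributes at most $4d^{\epsilon-c}I$ by Step 1. The part above it has $L^r$ norm $d^{-\omega(1)}$, since (F1) controls every fixed moment. The exceptional $z$ have mass $e^{-d^{\Omega(1)}}$ and polynomially bounded norms. The second bound is the same argument with $c=0$.

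Markov's inequality gives $\int\psi_wd\hat\mu\le t^{-2}\,\mathbb E\,w^\top Y[T]w+o(1)$. Substitute
$$T=L^{\le\ell}-(L-T)^{\le\ell}+T^{>\ell}.$$
The first term contributes $\int h_wd\hat\mu$ to the expectation, and the second contributes $o(1)$ by (4). It remains to show that $\xi=\|Y[T^{>\ell}]\|_{(p)}=o(1)$. We apply Lemma 7 with $X_j=Y_j[T^{>\ell}]$.

**Step 3: each cone contributes little.** We have $L_z\le d^{o(1)}e^{\beta\langle g,z\rangle-\beta^2/2}$. Apply $\beta\alpha x-\beta^2\alpha^2/2\le x^2/2$ at $x=\langle g,e_j\rangle$ to obtain
$$T_z\le N^{\tau^2+o(1)}\,e^{\beta\langle g,y\rangle-\beta^2|y|^2/2}.$$
For $r$ independent samples from $\kappa_j$, the product of the last factors has Gaussian mean $\exp(\beta^2\sum_{i<i'}\langle y_i,y_{i'}\rangle)$. By (3), this is overwhelmingly $1+o(1)$. On the exceptional samples use $T_z\le N$. Thus $\|\int T_zd\kappa_j\|_r\le N^{\tau^2+o(1)}$ for every fixed $r$.

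Let $F$ be any of the three nonnegative families $T$, $(T^{\le\ell})_+$ and $(T^{\le\ell})_-$, and put $\Lambda=\max_j\|Y_j[F]\|$. Taking $r$ arbitrarily large in the preceding bound and in (F1) gives
$$\|\Lambda\|_p\le d^{1+o(1)}N^{\tau^2}/J\le d^{-\eta}.$$
This is where the threshold $\rho^2<1-1/a$ is needed.

Now $\sum_jY_j[F]^2\preceq\Lambda Y[F]$, and (4) gives $\|Y[F]\|_{(p)}\le\xi+d^{1/p+o(1)}$. Apply (F3) and Cauchy–Schwarz to each of the three families and add:
$$R\le3\sqrt p\,\big(d^{1/p-\eta}\,(\xi+d^{1/p+o(1)})\big)^{1/2}.\tag{5}$$

**Step 4: distinct cones cancel.** For distinct $j_1,\dots,j_p$, draw $z^{(i)}\sim\kappa_{j_i}$ independently. The function $T_{z^{(i)}}^{>\ell}$ depends only on the projection of $g$ onto $W_i=\operatorname{span}(e_{j_i},y_i)$, and its $L^{2p}$ norm is at most $2N$.

By (3), overwhelmingly $|y_i|^2\ge1-\tau^2$. With the absence of conflicts, (3) also shows that orthonormal bases of different $W_i$ have inner products $O(d^{-\eta})$. Hence $\|P_{W_1}P_{W_2+\dots+W_p}\|=O(d^{-\eta})$. The trace of a product of rank-one orthogonal projections has absolute value at most $1$. So (F2), summed over at most $J^p$ tuples, yields
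$$|D|\le(2dN)^p\big(O(d^{-\eta\ell})+e^{-d^{\Omega(1)}}\big)=o(1).$$
Since $2/p<\eta$, Lemma 7 and (5) give $\xi\le o(1)\sqrt\xi+o(1)$. Therefore $\xi=o(1)$. ∎

## D Proof of Lemma 4

In this appendix, $L_z=tN\,\mathbf 1\{\langle g,z\rangle>\beta_+\}$. Fix a function $\phi$ and a constant $C$ such that
$$|\phi^{(j)}|\le C^j\ \ (j\ge0),\qquad\phi\le\mathbf 1_{(t,\infty)},\qquad\bar\phi:=\mathbb E\phi(\mathcal N(0,1))>0.$$
To obtain one, convolve $\mathbf 1_{(t+1,\infty)}$ with a sufficiently narrow Fejér kernel and subtract $\bar\Phi(t+1)/2$. Bernstein's inequality for band-limited functions gives the derivative bounds.

**Lemma 8.** *Let $n'\ge N$. Consider a fixed family of $e^{o(n'd)}$ functions*
$$h(z)=\mathbb E_g\big[\chi(g)\,\phi(\sqrt d\langle w(g),z\rangle)\,L_z(g)\big],\qquad|\chi|\le1,\quad|w|=1.$$
*For $n'$ independent samples from $\sigma$, $\mathbb E\max_h|\frac1{n'}\sum h(z_i)-\int h\,d\sigma|=o(1)$, uniformly over families of the given size.*

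*Proof.* By (F1), we can fix $\delta>0$ so small that $\ell=\lceil\delta\ln d\rceil$ satisfies $\|L_z^{\le\ell}\|_2\le d^{(a-1)/4}$. Split $h=h^{\rm lo}+h^{\rm hi}$ according to $L_z=L_z^{\le\ell}+L_z^{>\ell}$.

**Low degrees.** Move the maximum inside $\mathbb E_g$, and apply contraction to the maps $x\mapsto L_{z_i}^{\le\ell}(g)(\phi(x)-\phi(0))$, rescaled by their Lipschitz constants. Cauchy–Schwarz then gives
$$\mathbb E\max_h\Big|\frac1{n'}\sum\varepsilon_ih^{\rm lo}(z_i)\Big|=O\big(\|L_z^{\le\ell}\|_2\sqrt{d/n'}\big)=o(1).\tag{6}$$

**High degrees.** We claim that $\sigma\{|h^{\rm hi}|>1/d\}\le2e^{-cd}$ for a small constant $c>0$. Suppose not. After possibly changing the sign of $\chi$, the set $\{h^{\rm hi}>1/d\}$ has measure at least $e^{-cd}$. Apply Lemma 5 to $\sigma$ conditioned on this set. It gives a cone $\kappa$ carried by the set, with $|m|\le\sqrt{2c}+o(1)$.

Write $m=|m|e$ and $z=\alpha e+\sqrt{1-\alpha^2}\,y$, with orthogonal unit vectors $e$ and $y$. Overwhelmingly $|\alpha|\le2\sqrt c$, and two independent samples satisfy $|\langle y,y'\rangle|\le d^{-1/3}$. The normalized Hermite polynomials obey
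$$H_j(\langle g,z\rangle)=\sum_i\tbinom ji^{1/2}\alpha^i(1-\alpha^2)^{(j-i)/2}H_i(\langle g,e\rangle)H_{j-i}(\langle g,y\rangle).$$
Split $L_z^{>\ell}=S_z+R_z$, where $S_z$ collects the terms with $j-i\le\ell/2$. These terms have $i\ge j/2$. For small enough $c$, overwhelmingly,
$$\|S_z\|_2^2\le tN(4\sqrt c)^\ell\le d^{-4},\qquad|\mathbb ER_zR_{z'}|\le tN|\langle y,y'\rangle|^{\ell/2}\le tNd^{-\ell/6}.$$
Both functions always have squared $L^2$ norm at most $tN$. In particular, $S_z$ contributes $O(d^{-2})$ to $\int h^{\rm hi}d\kappa$.

For $R_z$, expand $\phi$ about $\sqrt d\langle w,m\rangle$, with remainder of order $r=\lfloor\ell/12\rfloor$. The Taylor coefficients do not depend on $z$. The term of order $j<r$ therefore contributes at most
$$\frac{C^j}{j!}\,\mathbb E_g\Big\|\int(\sqrt d(z-m))^{\otimes j}R_z\,d\kappa\Big\|_F\le\frac{C^j}{j!}\Big((4d)^j\,tN\,\big(d^{-\ell/6}+e^{-d^{\Omega(1)}}\big)\Big)^{1/2}.$$
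These terms sum to $d^{-\omega(1)}$. By Cauchy–Schwarz and the sub-Gaussian moments of a cone, the remainder contributes at most
$$\frac{C^r}{r!}\,O(r\sqrt{\ln d})^{r/2}\sqrt{tN}=O(1/\sqrt{\ln d})^{r/2}\sqrt{tN}=d^{-\omega(1)}.$$
Thus $\int h^{\rm hi}d\kappa=O(d^{-2})$, contradicting $h^{\rm hi}>1/d$. This proves the claim.

**Combining the parts.** Fix $\epsilon>0$. The probability that some $h$ has $|h^{\rm hi}|>1/d$ on more than $\epsilon n'$ samples is at most $e^{o(n'd)}2^{n'}(2e^{-cd})^{\epsilon n'}=o(1)$. Since $|h|\le1$, outside its exceptional set $h$ is within $1/d$ of $h^{\rm lo}$ clipped to $[-1,1]$. The empirical means of the clipped functions converge uniformly, by (6) and (F5). Let $\epsilon\to0$. ∎

*Proof of Lemma 4.* Independently of everything else, choose uniformly random disjoint sets $D_1,D_2$ of non-matching documents, each of size $n'=\lfloor(n-N)/2\rfloor$. Let $K_i=|D_i\cap Q_s(g)|$ and $K=K_1+K_2$.

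Given the corpus, $g$ and $D_1\cup D_2$, the count $K_1$ is hypergeometric with mean $K/2$ and variance at most $K/4$. If $K>4k$, Chebyshev's inequality gives $\Pr[K_1<k]\le4/K$. Hence, in all cases,
$$\mathbb E\big[K_2\mathbf 1\{K_1<k\}\big]\le4k.\tag{7}$$

Now condition only on the two index sets and on the vectors of $D_1$. The vectors of $D_2$ remain independent samples from $\sigma$. For every possible string $s'$, define $h_{s'}$ as in Lemma 8, with
$$w=w_{s'},\qquad\chi_{s'}(g)=\mathbf 1\{|D_1\cap Q_{s'}(g)|<k\}.$$
This is a fixed family of $e^{o(n'd)}$ functions. Since $w_{s'}\perp g$, (F6) gives $\int h_{s'}d\sigma=\bar\phi\,\mathbb E_g\chi_{s'}+o(1)$ uniformly in $s'$.

Lemma 8 controls the whole family at once, so it applies to the string $s$ that training selects. Using $\phi\le\mathbf 1_{(t,\infty)}$ and (7), we obtain
$$\bar\phi\,\Pr[K_1<k]\le\mathbb E\,\frac1{n'}\sum_{z\in D_2}h_s(z)+o(1)\le\frac{tN}{n'}\,\mathbb E\big[K_2\mathbf 1\{K_1<k\}\big]+o(1)\le\frac{4tkN}{n'}+o(1).$$
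The right side tends to $0$. So $Q_s(g)$ contains at least $k$ non-matching documents with probability $1-o(1)$. ∎
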